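\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{notation*}{Notation}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{The Optimal Use of Storage from a Single Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns a storage device that recharges at a bounded rate and
absorbs random energy deficits. ParandehGheibi, Roozbehani, Ozdaglar, and
Dahleh showed that, for a strictly convex cost of blackouts, the optimal
withdrawal policy is described by a kernel function of one variable with
three regimes. We give a short, self-contained proof. The graph of the kernel
is written down as an explicit monotone curve, and each point of the curve is
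certified by a single price. The regimes, their break-points, and the
monotonicity of the policy are then read off the curve. Differentiability of
the value function, which the original proof assumes, follows from the
exponential waiting time between shocks. The original drift assumption is not
needed for the structure of the policy.
\end{abstract}

\begin{IEEEkeywords}
Storage, Ramp Constraints, Reliability, Kernel Function, Endogenous Gridpoints
\end{IEEEkeywords}

\section{Introduction}

An operator facing a sudden energy deficit can cover it from storage or let
part of the demand go unserved. Storage refills slowly, so energy spent on one
deficit may be missing when a larger one arrives. How large a blackout should
the operator accept in order to keep a given reserve?

ParandehGheibi, Roozbehani, Ozdaglar, and Dahleh \cite{PROD} studied this
trade-off for compound Poisson deficits. Their main structural result
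\cite[Theorem 5]{PROD} expresses the optimal policy through a kernel that
depends only on the storage level minus the deficit, and splits the kernel
into three regimes. The proof starts from convexity of a two-variable
cost-to-go, a Hamilton--Jacobi--Bellman (HJB) equation, and an assumption that
the value function is continuously differentiable. Three lemmas and a drift
assumption then determine which constraints can be active. A fourth lemma,
proved by cases, yields monotonicity of the policy.

We proceed in the opposite direction. We fix the reserve $y$ left \emph{after}
a shock, and compute the blackout $\psi(y)$ whose marginal cost equals the
marginal value of that reserve. This gives a monotone curve in the plane of
blackouts and reserves. Withdrawing energy lowers both coordinates equally, so
it moves the system along a diagonal. The curve crosses each diagonal once,
and the crossing point is the value of the kernel. Everything this argument
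needs about the value function comes from one contraction on functions of one
variable. Beyond calculus and elementary probability, the only result we
invoke is Banach's fixed-point theorem.

The tools have well-known origins. Inverting a first-order condition at the
post-decision state is Carroll's method of endogenous gridpoints
\cite{Carroll}, a numerical technique that serves here as a proof. The price
certificate is the Lagrangian sufficiency argument of Everett \cite{Everett}.
Invariant classes of a contraction are standard in dynamic programming
\cite{SLP}, as is the first-jump equation in piecewise deterministic control
\cite{Davis}. For other storage models, Cruise and Zachary
\cite[Proposition 2]{CZ} prove analogous convexity and monotonicity
statements, B\"auerle and D\"ottling \cite{BD} obtain differentiability from a
noise density, and Girard \cite{Girard} computes Bellman steps by merging
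slopes. From \cite{PROD} we keep the change of variables that defines the
kernel and a short estimate at empty storage, both proved again below. Our
comparisons are with the text of \cite{PROD}; we have not examined the proofs
in the same authors' later journal article \cite{journal}.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:main} states
the theorems. Section~\ref{sec:examples} gives two examples, and
Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\begin{notation*}
We write $[x]^+$ for $\max\{x,0\}$ and $\|\cdot\|$ for the supremum norm.
Derivatives at the ends of an interval are one-sided.
\end{notation*}

\section{The Model}\label{sec:model}

The model is that of \cite{PROD}. The constants $Q,B,\bar s,r,\theta$ are
positive.

\subsection{Supply and Demand}

Supply and demand balance except at isolated shocks.

\begin{assumption}\label{as:shocks}
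Shocks occur at the times $t_1<t_2<\cdots$ of a Poisson process of rate $Q$.
Their sizes $W_1,W_2,\ldots$ are independent copies of a random variable
$W\in[0,B]$, and are independent of the arrival times.
\end{assumption}

\subsection{Storage}

Between shocks, the level $s_t\in[0,\bar s]$ rises at rate $r$ until it
reaches $\bar s$. A \emph{policy} is a Borel function $\mu$ on
$[0,\bar s]\times[0,B]$ with $0\le\mu(s,w)\le\min\{s,w\}$. When a shock of
size $w$ finds the level at $s$, the amount $\mu(s,w)$ is withdrawn, leaving a
blackout of size $w-\mu(s,w)$.

\subsection{Reliability Metric}

A blackout of size $x$ costs $g(x)$.

\begin{assumption}\label{as:cost}
The function $g:[0,B]\to\mathbb{R}$ is convex, strictly increasing, and
continuously differentiable, with $g(0)=0$.
\end{assumption}

The cost of a policy is
\[
C_\mu(s)=\E\Big[\sum_{k\ge1}e^{-\theta t_k}
g\big(W_k-\mu(s_{t_k^-},W_k)\big)\,\Big|\,s_0=s\Big],
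\]
which lies between $0$ and $g(B)Q/\theta$. Assumptions~\ref{as:shocks}
and~\ref{as:cost} are in force throughout, and we put
\[
L=g'(B),\qquad \alpha=\E[e^{-\theta t_1}]=\frac{Q}{Q+\theta}<1 .
\]
Note that $0\le g'\le L$.

\subsection{Problem Formulation}

The value function is $C(s)=\inf_\mu C_\mu(s)$. If a shock of size $w$ is
present at time zero, the cost of $\mu$ is
\[
J_\mu(s,w)=g\big(w-\mu(s,w)\big)+C_\mu\big(s-\mu(s,w)\big).
\]
As in \cite[Theorem 1]{PROD}, we call $\mu$ \emph{optimal} if it minimizes
$J_\mu(s,w)$ for every $(s,w)$. Such a policy also minimizes $C_\mu$, as shown
below. Using $J_\mu$ fixes the action at pairs $(s,w)$ that occur with
probability zero, as any pointwise formula for the policy requires.

\section{Main Results}\label{sec:main}

\subsection{Characterization of the Value Function}

The first theorem contains all that we need from the dynamics.

\begin{theorem}\label{thm:value}
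\mbox{}
\begin{enumerate}
\item[(i)] The function $C$ is convex and continuously differentiable, with
$C'(\bar s)=0$ and
\begin{equation}\label{eq:slope}
0\le -C'(s)\le\min\Big\{\alpha L,\ \frac Qr\,\E[g(W)]\Big\},
\qquad 0\le s\le\bar s .
\end{equation}
\item[(ii)] A policy $\mu$ is optimal if and only if, for every $(s,w)$, the
withdrawal $u=\mu(s,w)$ solves
\begin{equation}\label{eq:step}
\min_{0\le u\le\min\{s,w\}}\ g(w-u)+C(s-u).
\end{equation}
Optimal policies exist, and they satisfy $C_\mu=C$.
\end{enumerate}
\end{theorem}

The bound $\alpha L$ has a simple meaning. A stored unit saves at most $L$,
and it saves nothing before the next shock. This bound takes the place of the
drift assumption.

\subsection{Characterization of the Optimal Policy}

We begin with the \emph{myopic} policy $\mu(s,w)=\min\{s,w\}$. The next
statement contains \cite[Theorem 3]{PROD}.

\begin{theorem}\label{thm:myopic}
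The myopic policy is optimal if and only if $g'(0)+C'(0)\ge0$. This holds
whenever $g'(0)\ge\alpha L$, and in particular for linear $g$.
\end{theorem}

For strictly convex costs we have two results. The first is
\cite[Theorem 4]{PROD} without its drift assumption.

\begin{theorem}\label{thm:monotone}
If $g$ is strictly convex, the optimal policy is nondecreasing in $s$ and
in $w$.
\end{theorem}

The second is the main theorem. It involves the following function.

\begin{definition}
Let $g$ be strictly convex. For $\lambda\ge0$ put
\[
\gamma(\lambda)=\argmin_{0\le x\le B}\,\{g(x)-\lambda x\}
=\begin{cases}
0,&\lambda\le g'(0),\\
(g')^{-1}(\lambda),& g'(0)\le\lambda\le L,\\
B,&\lambda\ge L.
\end{cases}
\]
The \emph{tolerated blackout} at reserve $y\in[0,\bar s]$ is
$\psi(y)=\gamma(-C'(y))$. We set $b_0=-\psi(0)$.
\end{definition}

\begin{theorem}\label{thm:kernel}
Let $g$ be strictly convex. For $-B\le p\le\bar s$, let $\phi(p)$ be the
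unique minimizer of $g(x)+C(x+p)$ over
\[
I_p=\big[\max\{0,-p\},\ \min\{B,\bar s-p\}\big].
\]
\begin{enumerate}
\item[(i)] The kernel $\phi$ is given on all of $[-B,\bar s]$ by
\[
\phi(p)=-p\quad(-B\le p\le b_0),\qquad
\phi\big(y-\psi(y)\big)=\psi(y)\quad(0\le y\le\bar s).
\]
\item[(ii)] The optimal policy is unique, and
\begin{equation}\label{eq:policy}
\mu^*(s,w)=\big[w-\phi(s-w)\big]^+,\qquad (s,w)\in[0,\bar s]\times[0,B].
\end{equation}
The kernel is unique as well: \eqref{eq:policy} determines it on
$(-B,\bar s)$, and at the two endpoints $I_p$ is a single point.
\item[(iii)] Suppose $g'(0)+C'(0)\le0$. Then $b_0=-(g')^{-1}(-C'(0))$, the
equation $C'(b_1)=-g'(0)$ has a solution $b_1\in[0,\bar s]$, and for any such
solution
\begin{equation}\label{eq:regimes}
\phi(p)=\begin{cases}
-p,&-B\le p\le b_0,\\
\phi^\circ(p),& b_0\le p\le b_1,\\
0,& b_1\le p\le\bar s,
\end{cases}
\end{equation}
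where $\phi^\circ(p)$ is the unique root $x\in I_p$ of
\begin{equation}\label{eq:foc}
g'(x)+C'(x+p)=0 .
\end{equation}
If in addition $Q\,\E[W]\le r$, then
\begin{equation}\label{eq:b0}
b_0\ \ge\ -(g')^{-1}\Big(\frac Qr\,\E[g(W)]\Big)\ \ge\ -B .
\end{equation}
\item[(iv)] Suppose $g'(0)+C'(0)>0$. Then $\phi(p)=[-p]^+$. That is,
\eqref{eq:regimes} holds with $b_0=b_1=0$ and without its middle line.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) are \cite[Theorem 5]{PROD}. There the drift assumption
$Q\,\E[W]\le r$ is imposed for \eqref{eq:regimes}. Here it serves only to keep
the argument of $(g')^{-1}$ in \eqref{eq:b0} within range.

Our statement makes two corrections to the printed one. First, the
break-points appear in \cite{PROD} as $-(g')^{-1}(C'(0))$ and
$-(C')^{-1}(g'(0))$, which are sign misprints, since $C'\le0\le g'$. The
values in (iii) come from imposing \eqref{eq:foc} at the break-points, which
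is also how \cite{PROD} derives them. Second, case (iv) is not separated in
\cite{PROD}. It has to be, because \eqref{eq:foc} then has no root.

\section{Examples}\label{sec:examples}

For $g(x)=x^2/2$, the bound \eqref{eq:slope} gives $\psi=-C'$. Hence
$\phi(y+C'(y))=-C'(y)$, and the kernel can be plotted from $C'$ without
solving any equation.

Case (iv) occurs even under the drift assumption. Take $B=1$,
$g(x)=x+x^2/2$, $Q=r=1$, and $\theta=2$. Then
$-C'(0)\le\alpha L=2/3<g'(0)$ for every shock distribution. The myopic policy
is optimal here, although the cost is strictly convex.

\section{Conclusions}\label{sec:concl}

For a strictly convex cost, the optimal rule is to discharge until the
remaining blackout is at most $\psi$ of the remaining reserve, or the storage
is empty. The kernel, its three regimes, and the monotonicity of the policy
all follow from this one curve. They require no drift assumption, no shock
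density, and no prior knowledge that the value function is smooth.

\appendix

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:value}}]
Let $\mathcal K$ be the set of convex, nonincreasing, $L$-Lipschitz functions
on $[0,\bar s]$. It is nonempty and complete under $\|\cdot\|$. For
$F\in\mathcal K$ and $z\ge0$ define
\[
V_F(s,w)=\min_{0\le u\le\min\{s,w\}}\{g(w-u)+F(s-u)\},\qquad
H_F(z)=\E\big[V_F(\min\{z,\bar s\},W)\big].
\]
Writing $u=v\min\{s,w\}$ with $v\in[0,1]$ shows that $V_F$ is continuous. Let
\begin{equation}\label{eq:T}
(TF)(s)=\E\big[e^{-\theta t_1}H_F(s+rt_1)\big]
=\frac Qr\int_s^\infty e^{-(Q+\theta)(z-s)/r}H_F(z)\,dz .
\end{equation}

\emph{The fixed point.}
We claim that $V_F(\cdot,w)\in\mathcal K$. It is convex because the objective
and the constraint set are jointly convex in $(s,u)$. It is nonincreasing
because a withdrawal feasible at $s$ is feasible, and no more costly, at
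$s'>s$. For the Lipschitz bound, take a minimizer $u'$ at $s'$ and withdraw
$\min\{u',s\}$ at $s$. The blackout grows by $\delta=[u'-s]^+\le s'-s$ and the
reserve falls by $s'-s-\delta$, so
\[
V_F(s,w)-V_F(s',w)\le L\delta+L(s'-s-\delta)=L(s'-s).
\]
Averaging over $w$ preserves these three properties. So does continuing by a
constant beyond $\bar s$, since the slopes before $\bar s$ are nonpositive.
Thus $H_F$ has all three on $[0,\infty)$.

By \eqref{eq:T}, $TF$ is a mixture of translates of $H_F$ with total weight
$\alpha$. It is therefore convex, nonincreasing, and $\alpha L$-Lipschitz.
Also $\|V_F-V_G\|\le\|F-G\|$, so $\|TF-TG\|\le\alpha\|F-G\|$. Being a
contraction of $\mathcal K$ into itself, $T$ has a fixed point, which we now
denote by $F$.

\emph{It is the value function.}
For any policy $\mu$, conditioning on the first shock and using $F=TF$ gives
\begin{equation}\label{eq:compare}
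F(s)-C_\mu(s)
=\E\Big[e^{-\theta t_1}\,(V_F-J_\mu)\big(\min\{s+rt_1,\bar s\},W_1\big)\Big].
\end{equation}
Let $d=\sup(F-C_\mu)$, which is finite. Since $V_F-J_\mu\le d$, we get
$d\le\alpha d$, and hence $F\le C_\mu$. If $\mu$ always attains the minimum in
$V_F$, then $|V_F-J_\mu|\le\|F-C_\mu\|$, and \eqref{eq:compare} gives
$F=C_\mu$ in the same way. The smallest minimizer is such a policy: limits of
minimizers are minimizers, so it is lower semicontinuous and hence Borel.
Therefore $F=C$. Now every policy satisfies
\[
J_\mu(s,w)\ \ge\ g\big(w-\mu(s,w)\big)+C\big(s-\mu(s,w)\big)\ \ge\ V_C(s,w),
\]
and $J_\mu\equiv V_C$ exactly when $\mu$ always solves \eqref{eq:step}. This
proves (ii).

\emph{Its derivative.}
Since $H_C$ is continuous, the integral in \eqref{eq:T} shows that $C=TC$ is
continuously differentiable, with
\[
rC'(s)=(Q+\theta)C(s)-QH_C(s).
\]
(This is the HJB equation of \cite{PROD}.) As $H_C$ is constant beyond
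$\bar s$, we have $C(\bar s)=\alpha H_C(\bar s)$, so $C'(\bar s)=0$. As
$H_C(0)=\E[g(W)]+C(0)$, we have
$rC'(0)=\theta C(0)-Q\,\E[g(W)]\ge-Q\,\E[g(W)]$. Since $C$ is convex,
nonincreasing, and $\alpha L$-Lipschitz, \eqref{eq:slope} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:myopic}}]
The derivative in $u$ of the objective in \eqref{eq:step} is
$-g'(w-u)-C'(s-u)$. It is at most $-g'(0)-C'(0)$, with equality at $u=s=w$.
If this bound is nonpositive, the largest feasible $u$ is always a minimizer.
Otherwise it fails to be one when $s=w>0$. The last assertion follows
from \eqref{eq:slope}.
\end{proof}

Theorem~\ref{thm:monotone} will be read off the curve constructed in the next
proof.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:kernel}}]
\emph{Part (i).}
The function $\gamma$ is continuous and nondecreasing, with $\gamma(0)=0$. By
Theorem~\ref{thm:value}, $\psi$ is continuous and nonincreasing, with
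$\psi(\bar s)=0$. In the rectangle $R=[0,B]\times[0,\bar s]$, consider the
curve
\[
\Gamma=\{(x,0):\psi(0)<x\le B\}\ \cup\ \{(\psi(y),y):0\le y\le\bar s\}.
\]
It runs from $(B,0)$ to $(0,\bar s)$, with $x$ nonincreasing and $y$
nondecreasing. Along it, $y-x$ increases continuously and strictly from $-B$
to $\bar s$. So $\Gamma$ has exactly one point $(x_p,y_p)$ on each diagonal
$y-x=p$ with $-B\le p\le\bar s$.

Every $(x,y)\in\Gamma$ has a price $\lambda$ such that
\begin{equation}\label{eq:price}
x\text{ minimizes }g(\xi)-\lambda\xi\text{ on }[0,B],\qquad
y\text{ minimizes }C(\eta)+\lambda\eta\text{ on }[0,\bar s].
\end{equation}
On the second piece of $\Gamma$, take $\lambda=-C'(y)$ and use the definition
of $\psi$ and the convexity of $C$. On the first piece, take $\lambda=g'(x)$.
Then $\gamma(\lambda)=x>\gamma(-C'(0))$, so $\lambda>-C'(0)$ and
$C(\eta)+\lambda\eta$ is increasing.

By \eqref{eq:price}, the point $(x_p,y_p)$ minimizes
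$g(\xi)+C(\eta)+\lambda(\eta-\xi)$ over all of $R$. The last term is constant
on the diagonal through this point, whose part in $R$ is
$\{(\xi,\xi+p):\xi\in I_p\}$. Hence $\phi(p)=x_p$, which is (i).

\emph{Part (ii).}
Following \cite{PROD}, put $p=s-w$ and $x=w-u$. Problem \eqref{eq:step}
becomes the minimization of the strictly convex function $g(x)+C(x+p)$ over
$[\max\{0,-p\},w]$, an initial segment of $I_p$. Its unique solution is
$\min\{w,\phi(p)\}$, so Theorem~\ref{thm:value}(ii) gives \eqref{eq:policy}.

For uniqueness of the kernel, let $-B<p<\bar s$. Then $y_p<\bar s$, and
$x_p<B$ because $\psi\le\gamma(\alpha L)<B$. So at $w=\min\{B,\bar s-p\}$ and
$s=p+w$ we have $\mu^*(s,w)=w-x_p>0$. Any kernel satisfying \eqref{eq:policy}
must therefore equal $w-\mu^*(s,w)$ at $p$.

\emph{Part (iii).}
Since $C'(0)\le-g'(0)\le0=C'(\bar s)$, a solution $b_1$ exists. For
$y\ge b_1$ we have $-C'(y)\le g'(0)$, so $\psi(y)=0$. With (i), this gives the
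first and last lines of \eqref{eq:regimes}. For $y\le b_1$ we have
$g'(0)\le-C'(y)\le L$, so
\[
g'(\psi(y))+C'(y)=0,
\]
while $p=y-\psi(y)$ covers $[b_0,b_1]$. This gives the middle line and, at
$y=0$, the formula for $b_0$. The root of \eqref{eq:foc} is unique because its
left side is strictly increasing in $x$.

If $Q\,\E[W]\le r$, then \eqref{eq:slope} and $g(W)\le LW$ give
\[
g'(0)\le-C'(0)\le\frac Qr\,\E[g(W)]\le L .
\]
Applying $(g')^{-1}$ yields \eqref{eq:b0}.

\emph{Part (iv).}
Here $-C'(y)\le-C'(0)<g'(0)$ for all $y$, so $\psi\equiv0$ and (i) gives the
claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:monotone}}]
With $p=s-w=y_p-x_p$, formula \eqref{eq:policy} reads
\[
\mu^*(s,w)=[w-x_{s-w}]^+=[s-y_{s-w}]^+ .
\]
Along $\Gamma$, $x_p$ is nonincreasing and $y_p$ is nondecreasing in $p$. So
the first expression is nondecreasing in $s$, and the second is nondecreasing
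in $w$.
\end{proof}

\end{document}
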